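# The Number of Communications Needed in Multi-agent Distributed Interpretation

Claude

*Autonomous unpublished manuscript*

Abbreviated title: How Often Must Bayesian Agents Communicate?

## Abstract

In a multi-agent multiply sectioned Bayesian network, a system-wide communication restores global consistency but takes every agent off-line. Earlier work minimizes the duration of one communication. We determine how many communications are needed.

Suppose that m agents share variables of joint entropy at most H, where H ≥ 1. Evidence is drawn from the model, and the choice of what an agent observes does not depend on other agents' uncommunicated findings. At each step, each agent's belief must be within expected total variation distance ε ≤ 1/2 of the belief based on all evidence. Put G = H/ε². We show that O(G·min{m, log G}) communications suffice in expectation, however long the evidence continues, with no other messages. For fixed H and ε, the number is therefore bounded independently of the number of agents.

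The bound is optimal up to a constant factor for asynchronous agents without a clock, provided that m ≥ 3, ε is small, and H is at least a constant times log(1/ε). With sufficiently many agents, exponentially many communications in H can be necessary if the agents are deterministic, or if accuracy must hold at all steps simultaneously.

## 1 Introduction

Xiang [11] extended multiply sectioned Bayesian networks (MSBNs) [13] to cooperating agents who gather evidence asynchronously. The operation **CommunicateBelief** makes their beliefs globally consistent. Agents cannot enter evidence while it runs, and schedules that minimize this off-line time are derived in [11, 12].

The total off-line time is the duration of a communication multiplied by the number of communications. The second factor is left open in [11], which names the balance between consistency and traffic as a major concern. Between communications, an agent's belief reflects its own evidence and the evidence already communicated. Nothing bounds its distance from the belief based on all evidence. Nor is it clear who should initiate the next communication, since the need arises from the combined evidence, which nobody holds.

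The usual remedy in related settings is to transmit when a local belief has changed by more than a threshold [1, 2, 8]. Battistelli et al. [1] prove stability of such a filter in the linear Gaussian case, and list a trigger with predictable performance as future work. Mitra et al. [8] obtain asymptotic learning rates for identically distributed signals. For linear bandits, Wang et al. [10] synchronize by a determinant threshold, with a bound on the number of synchronizations that grows with the number of agents. We know of no earlier bound for general Bayesian models that is independent of both the number of agents and the amount of evidence.

This paper gives such a bound and a matching lower bound. At each communication the agents draw pairs of hypothetical states from their common belief. Each agent then calls the next communication with a probability determined by how well its own experiments distinguish the members of a pair. We show that these local decisions combine into an exact exponential clock, which runs on an information measure of the *pooled* evidence.

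Section 2 defines the model. Section 3 explains why local thresholds are inadequate and introduces the information measure. Section 4 adds two operations to the framework.

Section 5 proves the upper bound, together with a version for domains of infinite entropy. Section 6 proves the lower bound. Corollary 15 states the resulting tight estimate and its conditions.

Section 7 shows that the upper bound fails for deterministic agents and for accuracy at all steps simultaneously. Section 8 discusses off-line time, changing domains, and the ideas we have borrowed.

## 2 Multi-agent MSBNs and Their Evidence

### 2.1 Multi-agent MSBNs

A multi-agent MSBN consists of m Bayesian subnets arranged in a hypertree, one for each agent. Adjacent subnets share an interfacing set of variables. Let θ be the joint value of all interfacing variables. We use two properties from [11, 13].

1. Given θ, the unshared variables of different agents are independent.
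2. After **CommunicateBelief**, every agent holds the exact posterior of its subnet. Until the next communication, its belief is conditioned on the communicated evidence and its own new evidence.

We write ‖μ − μ′‖ for total variation distance, the largest difference between the probabilities of an event. We write D(μ‖μ′) for Kullback–Leibler divergence. Entropy and information are measured in nats.

### 2.2 A model of asynchronous evidence

Our proofs need only the following abstraction. The state space may be any standard Borel space. It is finite for an MSBN.

**Model 1 (Evidence)** *A state θ is drawn from a known prior π₀. At each step t = 1, 2, …, the environment either does nothing or gives one agent an* experiment *q.*

*The experiment specifies a distribution q(· | θ, z) on a finite set of outcomes. Here z ranges over the possible sequences of outcomes of that agent since the last communication. The agent learns q and a* finding*, which is an outcome drawn with fresh randomness from q(· | θ, z) for the true θ and its actual z.*

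*The environment may randomize. Its choices may depend on t, on the times of earlier communications, and on all communicated findings. It has no other access to θ, to the findings, or to the agents' coins.*

By property 1, observing a variable of a subnet, directly or through a noisy sensor, is an experiment. The argument z allows for dependence through unshared variables. It also lets an agent choose what to observe in the light of its own findings. No agent is told what the others are observing.

Let π_t be the posterior of θ given all findings up to step t. Let b_{i,t} be the posterior given the communicated findings and those of agent i. Each is the normalized product of the prior and the relevant likelihoods.

In an MSBN, the two beliefs agree on the conditional distribution of agent i's unshared variables given θ. Hence ‖b_{i,t} − π_t‖ bounds the error of every query about its subnet.

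### 2.3 Calling rules

**Definition 2 (Calling rule)** *A* calling rule *tells an agent who has just obtained a finding whether to call* **CommunicateBelief**. *The decision may use the agent's own experiments and findings, the entire history up to the last communication, and shared or private coins. Agents have no clock and send no other messages. A communication includes the finding just obtained, and is completed within the step.*

*The rule is* ε-accurate *if E‖b_{i,t} − π_t‖ ≤ ε for every environment, every agent i and every step t.*

Let N_T be the number of communications up to step T, and let N be their total number. The information gathered up to step T is

I_T = E D(π_T‖π₀).

This is the mutual information between θ and the history, so it is at most the entropy of θ.

## 3 Issues in Deciding When to Communicate

### 3.1 Why is local change not enough?

**Example 3** One of M components is faulty, all being equally likely. Each of M/2 agents inspects one component and finds it sound.

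If they inspected different components, the global belief has moved by 1/2, and a communication is needed. If they all inspected the same component, it has moved by 1/M. Calling in the second case can lead to order M communications, although the entropy is only ln M. An individual agent cannot tell which case has occurred.

A rule must therefore accumulate weak evidence across agents while discounting redundant evidence, and it must do both without messages.

### 3.2 What should be measured?

Let θ have distribution μ, and let a finite-valued observation Y have conditional distribution P_θ. The *cutoff rate* [6] is the number R defined by

$$e^{-R}=\sum_y\Big(\int\sqrt{P_\theta(y)}\,d\mu(\theta)\Big)^2=E_{\alpha,\beta}\sum_y\sqrt{P_\alpha(y)P_\beta(y)},\tag{1}$$

where α and β are independent draws from μ. The following standard inequalities place R between the error of ignoring Y and the information in Y.

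**Lemma 4** *Let μ_y be the posterior given Y = y. Then*

$$E\|\mu_Y-\mu\|^2\le 1-e^{-R}\le R\le E\,D(\mu_Y\|\mu).$$

Proof:

Let f_y = dμ_y/dμ = P_θ(y)/P(y), and let B_y = ∫√f_y dμ. By (1), E B_Y² = e^{−R}.

Write |f_y − 1| = |√f_y − 1|(√f_y + 1). The Cauchy–Schwarz inequality gives ‖μ_y − μ‖² ≤ 1 − B_y². Averaging proves the first inequality, and the second is elementary.

Jensen's inequality gives D(μ_y‖μ) = −2∫ln(f_y^{−1/2}) dμ_y ≥ −ln B_y². A second application gives E D(μ_Y‖μ) ≥ −ln E B_Y² = R. □

## 4 Added Operations for Deciding When to Communicate

The communications divide time into *intervals*, numbered j = 1, 2, …. Fix positive integers K₁, K₂, …. The *committee rule* consists of two operations.

**Operation 5 (DrawCommittee)** *At the start of interval j, the following are performed:*

1. *States α_k and β_k (k = 1, …, K_j) are drawn independently from the current posterior. All agents use these same states.*
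2. *For each k, each agent creates its own empty sequence z_k of imaginary outcomes.*

In an MSBN this can be done during the outward pass of **CommunicateBelief**, or of the initialization. The root samples 2K_j configurations of its subnet. Every other agent receives the sampled values of the interfacing set from its parent, and extends them conditionally to its own subnet. The posterior factorizes along the hypertree, so these are exact samples. An agent needs only its own part of each.

**Operation 6 (ConsultCommittee)** *When an agent has entered the finding of an experiment q, the following are performed:*

1. *Independently for each k, an outcome y is appended to z_k with probability*

$$\sqrt{q(y\mid\alpha_k,z_k)\,q(y\mid\beta_k,z_k)}.$$

*These probabilities sum to at most 1. With the remaining probability, pair k* splits.

2. *If any pair splits, the agent calls* **CommunicateBelief**.

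*The coins used in this operation are independent across agents.*

Note that the actual findings of the current interval play no part in the decision.

**Example 7** In Example 3, an inspection splits a pair exactly when one member, but not the other, names the inspected component. If the components are different, nobody calls with probability (1/4 + 1/(2M))^K, where K is the number of pairs. If the components are all the same, somebody calls with probability at most 2K/M, however many agents repeat the inspection.

## 5 Consistency and the Number of Communications

### 5.1 A single interval

**Definition 8 (Record, plan, blind rule)** *The* record *of an interval consists of the history before it and all coins of the environment. It excludes the interval's own committee.*

*The record determines the* plan*: the sequence of steps that the environment will take as long as nobody calls. Let ν be the step of the plan at which the first call occurs, with ν = ∞ if there is none.*

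*A rule is* blind *if, given the record, ν is independent of θ and of the outcomes of the plan.*

Let μ be the posterior at the start of the interval. Every earlier choice was a function of earlier findings and of coins independent of θ. Hence θ has distribution μ given the record.

Let R_n be the cutoff rate, relative to μ, of the outcomes of the first n steps of the plan. No agent knows R_n. Nevertheless, the following holds.

**Lemma 9 (Exact clock)** *The committee rule is blind. In interval j,*

$$P(\nu>n\mid\text{record})=e^{-K_jR_n}\qquad(n\ge0).$$

Proof:

Given the record, ν depends only on the committee and on fresh coins. The rule is therefore blind.

Let P^i_θ be the distribution of agent i's outcome sequence in the first n steps of the plan. An experiment depends only on θ and on earlier outcomes of the same agent. The joint distribution of the outcomes given θ is thus the product of the P^i_θ. Put

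$$B_i(\alpha,\beta)=\sum_z\sqrt{P^i_\alpha(z)P^i_\beta(z)}\in[0,1].$$

Equation (1) becomes

$$e^{-R_n}=E_{\alpha,\beta}\prod_i B_i(\alpha,\beta).\tag{2}$$

Fix a pair (α, β), and imagine **ConsultCommittee** running on it for all n steps regardless of other calls. Multiplying the probabilities in Operation 6 shows that agent i builds the imaginary sequence z, without a split, with probability √(P^i_α(z)P^i_β(z)). The pair therefore survives at agent i with probability B_i(α, β).

The agents' coins are independent. By (2), a random pair survives at all agents with probability e^{−R_n}. The K_j pairs are independent, which proves the formula. □

### 5.2 All intervals

Let R(t) be the cutoff rate of the steps that are still uncommunicated after step t. That is, R(t) = R_{t−τ} in the current interval, which started at time τ.

For a horizon T, let R^{(j)} be the cutoff rate of the steps of interval j performed by time T. Thus R^{(j)} = R_{min(ν, T−τ)} if the interval starts at τ ≤ T, and R^{(j)} = 0 otherwise.

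**Lemma 10** *Every blind rule satisfies*

(a) *E‖b_{i,t} − π_t‖² ≤ E min{1, 4(1 − e^{−R(t)})}, and*

(b) *Σ_j E R^{(j)} ≤ I_T.*

Proof:

(a) Condition on the record of interval j and on the event that this interval is current after step t. Since the rule is blind, the outcomes still have the distribution given by the plan. By Lemma 4,

E‖π_t − μ‖² ≤ 1 − e^{−R(t)}.

The belief b_{i,t} is the conditional expectation of π_t given agent i's outcomes. By convexity, E‖b_{i,t} − μ‖² has the same bound. The triangle inequality gives the factor 4, and total variation never exceeds 1. Averaging over the conditioning proves (a).

(b) Let μ′ be the posterior at the end of interval j, or at time T if that is earlier. Condition on the record and on ν. By blindness, μ′ is the posterior from a fixed number of steps of the plan. Thus E μ′ = μ, and Lemma 4 gives

$$E\,D(\mu'\|\pi_0)=D(\mu\|\pi_0)+E\,D(\mu'\|\mu)\ge D(\mu\|\pi_0)+R^{(j)}.$$

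Take expectations, and apply this successively to the at most T + 1 intervals that start by time T. □

**Theorem 11 (Communication bounded by information)** *Assume Model 1, with any number of agents, and let 0 < ε ≤ 1/2.*

1. *Suppose θ has entropy at most H, where H ≥ 1, and put G = H/ε². With K_j = ⌈48 ε⁻² ln G⌉, the committee rule is ε-accurate, and in every environment*

$$E\,N\le 49\,G\ln G.$$

2. *For an arbitrary prior, take K_j = ⌈16 ε⁻² ln(2j/ε)⌉. The committee rule is ε-accurate, and for all T and n ≥ 1,*

$$P(N_T\ge n)\le K_n I_T/n.$$

*In both cases the stronger bound E‖b_{i,t} − π_t‖² ≤ ε² holds.*

Proof:

We first count the communications. Condition on the record of interval j, which starts at τ ≤ T, and put r = R_{T−τ}. By Lemma 9, R_n is nondecreasing, and ν has the distribution of min{n : R_n ≥ X}, where X is exponential with rate K_j. In this representation R^{(j)} ≥ min(X, r). Hence

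$$E\,R^{(j)}\ge\frac{1-e^{-K_jr}}{K_j}=\frac{P(\nu\le T-\tau)}{K_j}.$$

Removing the conditioning and applying Lemma 10(b), we obtain

$$E\sum_{j=1}^{N_T}\frac1{K_j}\le I_T.\tag{3}$$

In case 1, write K for the common value of the K_j. Letting T grow in (3) gives E N ≤ KH ≤ 49 G ln G. In case 2, the event N_T ≥ n makes the sum in (3) at least n/K_n, and Markov's inequality applies.

We next prove accuracy. Put ρ = ε²/8. Suppose interval j starts at τ ≤ t. Its record determines whether R_{t−τ} > ρ. If so, Lemma 9 shows that the interval is still current after step t with probability at most e^{−K_jρ}. Therefore

$$P(R(t)>\rho)\le\sum_j P(\text{interval }j\text{ starts by time }t)\,e^{-K_j\rho}.$$

In case 1 we have G ≥ 4, and the right-hand side is at most

$$(1+KH)\,G^{-6}\le 50\,G^{-5}\ln G\le \frac1{2G}\le\frac{\varepsilon^2}{2}.$$

In case 2 it is at most Σ_j ε²/(4j²) ≤ ε²/2. In both cases Lemma 10(a) gives

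E‖b_{i,t} − π_t‖² ≤ 4ρ + P(R(t) > ρ) ≤ ε². □

When there are very few agents, it is better to divide the tolerance among them.

**Proposition 12 (Few agents)** *If θ has entropy at most H, there is a deterministic ε-accurate rule with E N ≤ 4mH/ε².*

Proof:

Let R^i be the cutoff rate of agent i's own experiments in the current interval, so that e^{−R^i} = E B_i(α, β). Let the agent call when 1 − e^{−R^i} > ε²/(4m). The plan determines ν, so the rule is blind.

Since 0 ≤ B_i ≤ 1, equation (2) gives

$$R_n\ge R^i\qquad\text{and}\qquad 1-e^{-R_n}\le\sum_i\big(1-e^{-R^i}\big).$$

By the second inequality, 1 − e^{−R(t)} ≤ ε²/4 always holds, and Lemma 10(a) gives accuracy. By the first, every interval that ends in a call by time T has R^{(j)} > ε²/(4m). Lemma 10(b) then gives the count. □

## 6 A Matching Lower Bound

The lower bounds in this section and the next are not restricted to blind rules. They also allow an agent to replace b_{i,t} by any answer computed from what it knows. In particular, it may draw conclusions from the silence of the others.

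We write |a| for the Euclidean norm of a vector.

**Lemma 13** *There is an absolute constant κ > 0 with the following properties.*

(a) *Let ξ₁, …, ξ_r be independent signs, each taking each value with probability at least 1/10. For any real a₀ and any a = (a₁, …, a_r),*

$$P\Big(\big|a_0+\textstyle\sum_k a_k\xi_k\big|\ge\kappa|a|\Big)\ge\kappa .$$

(b) *Let P and P′ be product distributions on {−1, 1}^r with log-odds vectors ℓ, ℓ′ in [−2, 2]^r. Then*

$$\|P-P'\|\ge\frac{\kappa}{4}\min\{1,\ \kappa|\ell-\ell'|/2\}.$$

Proof:

(a) Let X be the sum and V its variance. Then V ≥ 0.36|a|², and E(X − EX)⁴ ≤ 3V² + 16|a|⁴. Hence EX⁴ is at most an absolute constant times (EX²)². Apply the Paley–Zygmund inequality to X², using EX² ≥ V.

(b) The variable X = ln(P′(ξ)/P(ξ)) has the form in (a), with a = (ℓ′ − ℓ)/2. Under P, each sign takes each value with probability at least 1/(1 + e²) > 1/10. Finally,

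‖P − P′‖ = ½ E|e^X − 1| ≥ ¼ E min{1, |X|}. □

**Theorem 14 (Lower bound)** *There are absolute constants c, C₀, ε₀ > 0 with the following property. Let m ≥ 3, ε ≤ ε₀ and n ≥ C₀ ln(1/ε). Let θ be uniform on {−1, 1}ⁿ, and put G = n/ε². There is an environment in which every ε-accurate calling rule has*

$$E\,N\ge c\,G\min\{m,\ln G\}.$$

Proof:

We choose a large absolute constant C, then C₀ large and ε₀ small. In particular, n and G are large. Put

$$s=\min\Big\{\Big\lfloor\frac{m-1}{2}\Big\rfloor,\Big\lfloor\frac{\ln G}{5}\Big\rfloor\Big\},\qquad g=\frac{C\varepsilon}{\sqrt{sn}},\qquad F=\Big\lfloor\frac1{100g^2}\Big\rfloor=\Big\lfloor\frac{sG}{100C^2}\Big\rfloor .$$

Then 1 ≤ s ≤ n and sg ≤ 1.

Only one experiment is used. It returns y ∈ {−1, 1}ⁿ, whose coordinates independently agree with those of θ with probability e^g/(1 + e^g). The posterior remains a product distribution, and a finding y adds gy to its log-odds vector ℓ.

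In each interval, the environment orders agents 1, …, 2s uniformly at random. It gives the experiment to the first s of them in turn, one per step, until somebody calls. If none of the s calls, the interval *stalls*, and the environment does nothing thereafter. Agent 0 never receives an experiment.

Call an interval *early* if it starts at a time at most F. There are at most F + 1 ≤ G² early intervals. We show that an accurate rule rarely lets an early interval stall, and then that avoiding stalls is expensive.

(Step 1) Call bit k *open* when |ℓ_k| ≤ 1. Draw in advance an infinite sequence of findings, independent given θ, to be used in order.

Given θ, the total drift of ℓ_k over F findings is at most Fg²/2 ≤ 1/200 in absolute value. Its variance is at most Fg² ≤ 1/100. By Kolmogorov's inequality, the bit fails to stay open throughout these findings with probability at most 1/25. By Markov's inequality, with probability at least 0.92, every early interval starts with at least n/2 open bits.

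(Step 2) Condition on θ, the agents' coins, and the history at the start of an early interval with at least n/2 open bits. This fixes the answer β that agent 0 will give if the interval stalls. Let Y be the next s findings in the sequence, and let π^Y be the posterior after them. We claim that

$$P\big(\|\beta-\pi^Y\|\le10\varepsilon\big)\le e^{-\kappa n/16}.\tag{4}$$

Fix a value Y′ with ‖β − π^{Y′}‖ ≤ 10ε. If there is none, (4) is immediate. Since sg ≤ 1, the log-odds of the open bits lie in [−2, 2] under both π^Y and π^{Y′}.

By Lemma 13(a), for each open bit these two log-odds differ by at least κg√s with probability at least κ. These events are independent. By the Chernoff bound, at least κn/4 of them occur, except with probability e^{−κn/16}.

When that many occur, the two log-odds vectors on the open bits are at distance at least κ^{3/2}Cε/2. Apply Lemma 13(b) to the marginals on these bits. For C large and ε₀ small, it gives ‖π^Y − π^{Y′}‖ > 20ε. Hence ‖β − π^Y‖ > 10ε, which proves (4).

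For C₀ large, G²e^{−κn/16} ≤ 0.02. Together with Step 1, this shows that outside an event of probability 0.1, an early stall leaves agent 0 with error greater than 10ε at step F + s. By accuracy and Markov's inequality, such an error has probability at most 0.1.

An early stall therefore has probability at most 0.2. Without one, more than F findings are made. The expected number of findings is thus at least 0.8F.

(Step 3) Condition on θ, the agents' coins, and the history at the start of any interval. Call one of the agents 1, …, 2s *eager* if it would call after its first finding with probability at least 1/2. This probability does not depend on its position in the order, which it cannot observe. There are two cases.

(Case 1) At least s agents are eager. Draw in advance the finding that each of the 2s agents would receive, and let Z be the number who would call. Then Z stochastically dominates a binomial variable with parameters s and 1/2. The order is uniform, so the expected number of findings in the interval is at most

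$$E\,\frac{2s+1}{Z+1}\le(2s+1)\frac{2}{s+1}\le4 .$$

(Case 2) Fewer than s agents are eager. With probability at least 4^{−s}, none of the first s agents is eager. The interval therefore stalls with probability at least 8^{−s} ≥ G^{−1/2}. At most one interval ever stalls, so the expected number of intervals in this case is at most √G. Each has at most s findings.

There are at most N + 1 intervals. Combining the two cases with Step 2 gives

$$0.8F\le4(E\,N+1)+s\sqrt G .$$

Since F = ⌊sG/(100C²)⌋ and G is large, E N is at least a constant times sG. Finally, s is at least a constant times min{m, ln G}. □

The construction is an MSBN in which all agents share the n bits, and any hypertree may be used. Taking n = ⌊H/ln 2⌋ and combining the theorem with Section 5 gives our main conclusion.

**Corollary 15 (Optimal number of communications)** *Assume Model 1 and the calling rules of Definition 2. Let m ≥ 3, let ε be at most a sufficiently small constant, and let H be at least a sufficiently large constant times ln(1/ε). For the worst prior of entropy at most H, the least worst-case expected number of communications of an ε-accurate rule is*

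$$\Theta\Big(\frac{H}{\varepsilon^2}\,\min\Big\{m,\ \ln\frac{H}{\varepsilon^2}\Big\}\Big).$$

The cost grows linearly with the number of agents until that number reaches order ln(H/ε²). Beyond that point, further agents change it by at most a constant factor.

## 7 Two Requirements That Cost Exponentially More

In this section θ is uniform on {1, …, M}, where M is a multiple of 4. Thus H = ln M, and Theorem 11 gives O(H log H) communications for fixed ε.

### 7.1 Deterministic rules

The next result applies to every deterministic threshold on local change, when it is used as a calling rule.

**Proposition 16** *Let m > M/2 and ε < 1/8. Every ε-accurate rule that uses no coins has E N ≥ M/4 in some environment.*

Proof:

We use the inspections "θ = j?" of Example 3. Suppose that all findings so far are negative and communicated, and that the set S of remaining values has more than M/2 elements.

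If some agent would call after one negative inspection of some j ∈ S, the environment orders that inspection. It continues if a negative finding is communicated, and stops otherwise.

Suppose instead that no agent would call. Let β be the answer of agent 0. The environment gives the ⌈|S|/2⌉ values of S with the largest β-probabilities to distinct other agents, and stops. The true state is among the remaining values with unconditional probability ⌊|S|/2⌋/M ≥ 1/4. In that event this stage is reached, nobody calls, and agent 0 has error at least 1/2. This contradicts ε < 1/8.

The first alternative therefore holds M/2 times in succession. With probability 1/2, all these inspections are negative, and each causes a call. □

### 7.2 Accuracy at all steps simultaneously

**Proposition 17** *Let m ≥ log₂M + 4. There is a fixed sequence of experiments with the following property. If, with probability at least 9/10, the error of agent 0 is at most 1/4 at all steps, then E N ≥ M/20.*

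Proof:

Let k = ⌈log₂(4M)⌉. In round j = 1, …, M/2, each of the agents 1, …, k observes a bit. The bit is 1 if θ = j, and is an independent fair coin otherwise. Call a round *full* if all its bits are 1.

If round j is not full, the posterior probability of j becomes 0. If it is the first full round, that probability becomes at least 2^k/(2^k + M) ≥ 4/5.

Given the coins and the earlier rounds, call a round *quiet* if no values of its bits would cause a call. Let Q denote probability conditional on θ > M/2. Under Q all bits are fair. In a round that is not quiet, some agent calls on one value of its bit unless another agent has already called. Such a round contains a call with Q-probability at least 1/2.

Let A_j be the event that no earlier round is full, round j is quiet, and agent 0 assigns probability at most 1/2 to j. This event is determined before round j, so P(A_j | θ = j) = Q(A_j). If A_j occurs and θ = j, the error exceeds 1/4. Hence Σ_j Q(A_j) ≤ M/10.

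Under Q, an error above 1/4 has probability at most 1/5, and a full round has probability at most 1/8. If neither occurs, A_j holds for every quiet round j. The Q-expected number of rounds that are not quiet is thus at least

$$\Big(1-\frac15-\frac18\Big)\frac M2-\frac M{10}>\frac M5 .$$

The Q-expected number of calls is at least M/10. Since P(θ > M/2) = 1/2, the result follows. □

## 8 Discussion

### 8.1 Total off-line time

**DrawCommittee** adds 2K configurations of the interfacing set to each outward message, and needs no additional pass. The schedules of [11, 12] therefore apply, with larger outward link weights. If one communication then has off-line time at most Δ, Theorem 11 bounds the expected off-line time over the life of the system by 49ΔG ln G.

The entropy involved is that of the interfacing variables alone, and unshared variables contribute nothing. It does grow if new agents bring new interfacing variables.

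### 8.2 Changing domains

The proofs do not use the hypertree, and θ may be the whole trajectory of a hidden process. The committee then consists of trajectories, extended as needed with shared coins. The quantity I_T is at most the entropy of the part of the trajectory on which the first T steps can depend.

Part 2 of Theorem 11 thus gives a synchronization rule for distributed Bayesian filtering under Model 1, with guaranteed accuracy and no assumption of linearity. Its bound is governed by the information gathered about the process, and has no other dependence on the number of sensors or how often they sample.

### 8.3 Related ideas

Using disagreement between posterior samples as a sign of information comes from query by committee [9, 5], where a single learner decides whether to request a label. Randomized triggers are used in distributed monitoring [3] and remote estimation [7]. Sharing randomness so that duplicates count only once goes back to distinct counting [4]. The cutoff rate and the product property behind (2) are classical [6].

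The contribution here is to combine these ideas so that silent agents realize the exact clock of Lemma 9, and to show that the resulting number of communications is optimal.

### 8.4 Limitations

The upper bounds require findings to follow the model, and each communication to finish before the next finding is entered. We have counted communications, not their size. The lower bound concerns agents who have no clock and whose only means of contact is **CommunicateBelief**. We have not determined the optimal number when H is smaller than order ln(1/ε). Nor have we determined whether the logarithmic factor is needed when all experiments are fixed in advance.
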